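# Honest Confidence Intervals for Causal Effects When the Confounders Are Matched but Not Measured

Claude

*Autonomous unpublished manuscript*

We study causal inference from directed acyclic graphs (DAGs) when the data consist of $n$ matched sets of $k$ units that share their hidden variables. Given a time order and an overlap bound, we construct a single confidence interval for the causal effect that is uniformly valid over all DAGs. Its length is of order $1$, $n^{-1/4}$ or $n^{-1/2}$, according to a graphical rule involving $k$ and the true DAG. When the hidden variables take enough values, these orders are optimal at almost every distribution. We also find the smallest $k$ at which a hypothesis about the graph has a uniformly consistent test. Faithfulness is not needed and would not help.

## 1. INTRODUCTION

Robins, Scheines, Spirtes and Wasserman (RSSW) (1999, 2003) compare two situations. If the confounder $U$ is observed, causal hypotheses can have uniformly consistent tests. If it is hidden, faithfulness gives only pointwise consistency, and valid confidence intervals for the causal effect cannot shrink.

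Studies of twins, litters or repeated measurements lie between these situations. The investigator never sees $U$, but assumes that certain units have the same value of it. If $U$ takes many values, sets of a fixed size reveal neither its value nor the distribution of the mechanisms it controls. We ask two questions:

(1) How large must the sets be for a causal hypothesis to have a uniformly consistent test?

(2) At which graphs can a uniformly valid interval shrink, and how fast?

The answer to (1) is two or four, depending on the graphs in the null hypothesis. The answer to (2), which is our main result, covers every graph and every set size. All three possible lengths occur in the three-variable example of RSSW. In one of its graphs the effect is identified and can be discovered under faithfulness, yet no fixed set size yields a shrinking interval. In another, pairs and triples give length $n^{-1/4}$ while sets of four give $n^{-1/2}$.

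Earlier work restores uniform consistency by strengthening faithfulness (Zhang and Spirtes 2003, Spirtes and Zhang 2014). Guo et al. (2023) and Karlsson and Krijthe (2023) learn structure from grouped data, assuming faithfulness and independently drawn mechanisms. Weinstein and Blei (2024) study identification from infinitely large groups. Vandermeulen and Scott (2019) show that groups of size $2m-1$ identify a mixture with $m$ components, whereas we put no bound on $m$.

The work closest to (1) is that of Canonne et al. (2018), who test conditional independence with a statistic of degree four in each stratum. We use their idea to show that four units suffice. Closest to (2) are the bounds on average effects of Chernozhukov et al. (2013) and of Lee and Weidner (2026). The second-order bound of Lee and Weidner uses pairs and has an error quadratic in the distance of the propensity score from a reference value. That idea underlies the first row of our Table 1. To our knowledge, the two graphical classifications below, with their matching lower bounds, are new.

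Section 2 describes the model. Section 3 treats tests and Section 4 treats confidence intervals. All proofs are in Section 5.

## 2. MATCHED SETS

Let $X=(X_1,\ldots,X_J)$ be binary observed variables in a known time order. A DAG $G$ has vertices $1,\ldots,J$, whose arrows respect this order, and finitely many hidden vertices without parents. Each hidden variable takes countably many values, and $U$ denotes the vector of them. Write $pa(v)$ for the *observed* parents of $v$, and put
$$C=\{v:\ v\text{ has a hidden parent in }G\}.$$

Let $\Omega$ be the set of all distributions of $(U,X)$, and let $\Omega(G)$ consist of those that are Markov to $G$. For $P\in\Omega$, let $p_u$ be the mass function of $X$ given $U=u$.

A **matched set of size $k$** is obtained by drawing $U$ once and then drawing $k$ independent units from $p_U$. The value of $U$ is not recorded, so the set has mass function
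$$P^{(k)}=E_P\,[\,p_U^{\otimes k}\,].$$
We observe $n$ independent sets, with empirical mass function $\hat P_n$. The setting of RSSW is $k=1$.

The model assumes that the units in a set share every confounder and do not affect one another. A hidden variable with only one child now matters, because it makes the units in a set dependent.

## 3. CONSISTENT TESTS

**3.1. Hypotheses.** In this section there is a single hidden vertex $U$, with values in $\mathbb N$. Let $B$ be a nonempty set of proper subgraphs of the complete DAG, and let $\Omega_0=\bigcup_{G\in B}\Omega(G)$. As in RSSW, $d$ is total variation distance between distributions of $(U,X)$.

DEFINITION 1. A test with rejection regions $R_n$ is **uniformly consistent** if $\sup_{P\in\Omega_0}P(R_n)\to0$ and, for every $\delta>0$, $\inf\{P(R_n):d(P,\Omega_0)>\delta\}\to1$.

Restricting both hypotheses to faithful distributions changes neither the supremum nor the infimum. Indeed, $P(R_n)$ is continuous in $P$, the set $\{d(P,\Omega_0)>\delta\}$ is open, and faithful distributions are dense in each $\Omega(G)$. For the last fact, truncate $U$ and use the result of Meek (1995) that almost every parameter value of a finite discrete DAG model is faithful.

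DEFINITION 2. $G$ has **perfect recall** if $\{s\}\cup pa(s)\subset pa(v)$ whenever $s<v$ both belong to $C$.

The name is borrowed from game theory (Kuhn 1953).

THEOREM 1. *If every maximal member of $B$ has perfect recall, a uniformly consistent test exists if and only if $k\ge2$. Otherwise, one exists if and only if $k\ge4$.*

**3.2. Two Variables.** Let $X$ precede $Y$. The null hypothesis of RSSW has the two maximal graphs $U\to X$ and $U\to Y$, so it needs pairs. Their "natural" null hypothesis, that there is no arrow from $X$ to $Y$, has maximal graph $X\leftarrow U\to Y$ and needs sets of four.

Randomizing $X$ removes the arrow $U\to X$ and lowers four to two. It does not lower it to one, when distance is measured on the joint distribution. For example, if $X$ and $U$ are independent fair bits and $Y=X+U \pmod 2$, single units show no dependence at all.

## 4. CONFIDENCE INTERVALS

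**4.1. The Optimal Length.** We now allow any number of hidden variables. Fix a treatment $X_t$, an outcome $X_y$ with $y>t$, and constants $\eta,\alpha\in(0,1/2)$. Let $\Delta$ be the set of mass functions $p$ whose conditional probabilities $p(x_v|x_{<v})$ all lie in $[\eta,1-\eta]$. Let $\Omega^\eta$ consist of the distributions with $p_U\in\Delta$ almost surely, and put $\Omega^\eta(G)=\Omega^\eta\cap\Omega(G)$.

Write $b$ for a value of $X_{<t}$ and $a$ for a value of $X_t$. Put $m_p(b,a)=p(X_y=1|b,a)$. The causal effect is
$$\theta(P)=E_P\,\theta(p_U),\qquad \theta(p)=\sum_b p(b)\,[m_p(b,1)-m_p(b,0)].$$
An interval $I_n$ is **honest** if $\liminf_n\inf_{P\in\Omega^\eta}P(\theta(P)\in I_n)\ge1-\alpha$.

Let $D$ be the set of vertices of $C$ that come after $t$ and are ancestors of $y$. We count $y$ as its own ancestor.

DEFINITION 3. A **link** is a pair $(s,c)$ with $s\in C$, $s\le t$ and $c\in D$. When $k\ge4$, we also require that $G$ contain the arrow $s\to c$. Define
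$$\beta(G,k)=\begin{cases}0&\text{if }k=1\text{, or there is a link with }s=t,\\ 1/2&\text{if }k\ge2,\ t\notin C\text{ and there is no link},\\ 1/4&\text{otherwise.}\end{cases}$$

Consider the smallest closed interval $I_n^*$ containing
$$\{\theta(P):\ P\in\Omega^\eta,\ \|P^{(k)}-\hat P_n\|_2\le(\alpha n)^{-1/2}\},$$
with $I_n^*=\{0\}$ if this set is empty. No graph enters its definition.

THEOREM 2. *For every $n$, the interval $I_n^*$ has coverage at least $1-\alpha$ throughout $\Omega^\eta$. There is a constant $K=K(J,k,\eta,\alpha)$ such that, for every $G$ and every $Q\in\Omega^\eta(G)$,*
$$E_Q|I_n^*|\le K\,n^{-\beta(G,k)}.$$

THEOREM 3. *Fix $G$ and $k$. Give each hidden variable of $G$ a finite number of values, at least $2^{Jk}$. For Lebesgue-almost every parameter value, the resulting $Q\in\Omega^\eta(G)$ has the property that every honest interval satisfies*
$$\liminf_n\ n^{\beta(G,k)}E_Q|I_n|>0.$$
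*This remains true if coverage is required only at faithful distributions.*

Thus the lower bounds hold at typical faithful distributions. The third unit in a set never improves the exponent, and neither does any unit after the fourth.

**4.2. The Two Cases of RSSW.** Table 1 applies the theorems to the effect of $X$ on $Y$ in Case 1, and to the effect of $Y$ on $Z$ in Case 2.

| Case | Arrows among observed variables | $C$ | $k=2,3$ | $k\ge4$ |
|---|---|---|---|---|
| 1 | $X\to Y$ or none | $\emptyset$ or $\{Y\}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 1 | $X\to Y$ or none | $\{X\}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| 1 | none | $\{X,Y\}$ | $1$ | $n^{-1/4}$ |
| 1 | $X\to Y$ | $\{X,Y\}$ | $1$ | $1$ |
| 2 | $X\to Y\to Z$ | $\emptyset$, $\{X\}$ or $\{Z\}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 2 | $X\to Y\to Z$ | $\{X,Z\}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| 2 | $X\to Y\to Z$ | $\{Y\}$ or $\{X,Y\}$ | $n^{-1/4}$ | $n^{-1/4}$ |
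| 2 | $X\to Y\to Z$ | contains $Y$ and $Z$ | $1$ | $1$ |

Table 1. Optimal order of the length of an honest interval. For $k=1$ it is always $1$.

The hidden variables enter the rule only through $C$. Suppose that in Case 2 one hidden variable points only to $Y$ and an independent one points only to $Z$. Then there is no confounding, and under faithfulness the effect is discovered with pointwise consistency. Nevertheless the last row applies. Sets of bounded size reveal finitely many moments, and these cannot establish that the two mechanisms vary independently.

**4.3. Growing Sets.** Observing $U$, with finitely many values, would give length $n^{-1/2}$ at every graph. Matching achieves this once the set size is of order $\log n$.

THEOREM 4. *Let $\beta(G,4)<1/2$, and let $k=k_n$ depend on $n$. There are constants $0<A_1<A_2$ with the following properties. If $k_n\ge A_2\log n$, some honest interval has length $O(n^{-1/2})$ throughout $\Omega^\eta$. If $k_n\le A_1\log n$, every honest interval has $\sup_{Q\in\Omega^\eta(G)}E_Q|I_n|\ge n^{-1/3}$ for large $n$.*

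## 5. PROOFS

Fix $G$ and $Q\in\Omega(G)$. For $v\notin C$, let $q_v$ be the conditional probability of $X_v$ given its parents under $Q$. Let $M$ be the set of all mass functions
$$p(x)=\prod_{v\in C}r_v(x_v|x_{pa(v)})\prod_{v\notin C}q_v(x_v|x_{pa(v)}),\tag{1}$$
where the $r_v$ are arbitrary conditional probabilities. Then $p_U\in M$ almost surely under $Q$. We call the factors in (1) mechanisms, and write $r_v=q_v$ for $v\notin C$.

In the upper bounds, $P$ is a second distribution and $\rho=\|P^{(k)}-Q^{(k)}\|_1\le2$. Constants $K$ do not depend on $P$, $Q$ or $n$, and all polynomials used have coefficients bounded by such constants. Under an expectation, $p$ stands for $p_U$.

LEMMA 1. *If $F(p)$ is a polynomial of degree at most $k$, then $|E_PF-E_QF|\le K\rho$. If $f(p)$ has degree at most $k/2$ and vanishes on $M$, then $E_Pf^2\le K\rho$.*

**Proof.** The mean of a monomial $p(x^1)\cdots p(x^j)$ is the probability that the first $j$ units of a set equal $x^1,\ldots,x^j$. This gives the first claim. For the second, take $F=f^2$. □

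**Proof of Theorem 1: Sufficiency.** Let $G$ be maximal in $B$. For a vertex $v$, write $z$ for a value of its observed parents, $w$ for a value of its other observed predecessors, and $\xi$ for a value of $X_v$. Put
$$R=p(z,w,\xi)-p(z,w)\,r(\xi|z),$$
where $r=q_v$ if $v\notin C$, and $r(\xi|z)=p(\xi|z)$ if $v\in C$. The latter is arbitrary when $p(z)=0$.

Replace the conditional probabilities of $P$ by these $r$, one vertex at a time, starting from the last. The result lies in $\Omega(G)$, so
$$2d(P,\Omega(G))\le\sum_v\sum_{z,w,\xi}E_P|R|.\tag{2}$$

If $v\notin C$, then $R$ is linear and vanishes on $M$. Hence $E_P|R|\le K\rho^{1/2}$ for $k\ge2$.

If $v\in C$, then $p(z)R$ is quadratic and vanishes on $M$. Since $|R|\le p(z)$, we have $R^4\le(p(z)R)^2$. Hence $E_P|R|\le K\rho^{1/4}$ for $k\ge4$.

Suppose $v\in C$ and $G$ has perfect recall. The mechanisms of the earlier vertices of $C$ then involve only $z$. So one conditional probability $g(w|z)$ serves all of $M$, and the linear forms $\ell_\xi=p(z,w,\xi)-g(w|z)p(z,\xi)$ vanish on $M$. For every $p$,
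$$R=\ell_\xi-p(\xi|z)(\ell_0+\ell_1).$$
Hence $E_P|R|\le K\rho^{1/2}$ for $k\ge2$.

Under either condition of the theorem, (2) gives $d(P,\Omega_0)\le K\|P^{(k)}-Q^{(k)}\|_2^{1/4}$ for every $Q\in\Omega_0$. Reject when $\|\hat P_n-Q^{(k)}\|_2>n^{-1/4}$ for all $Q\in\Omega_0$. Since
$$E_P\|\hat P_n-P^{(k)}\|_2^2\le1/n,\tag{3}$$
this test is uniformly consistent. □

The next lemma is a case of the factorization of Tian and Pearl (2002).

LEMMA 2. *Let $Q\in\Omega^\eta(G)$, and let $A\subset C$ satisfy $pa(v)\cap C\subset A$ for all $v\in A$. For each $x$, the product $\prod_{v\in A}r_v(x_v|x_{pa(v)})$ is a linear function of $p\in M$.*

**Proof.** Divide (1) by the factors $q_v$, and sum over the coordinates in $C\setminus A$ in reverse time order. The factors indexed by $A$ do not involve these coordinates, and the others sum to one. □

**Proof of Theorem 2.** Coverage follows from (3) and Markov's inequality. For the length we bound a modulus of continuity, as in Donoho and Liu (1991). We claim that
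$$|\theta(P)-\theta(Q)|\le K\rho^{2\beta(G,k)}\quad\text{for all }P\in\Omega^\eta,\ Q\in\Omega^\eta(G).\tag{4}$$
Every $P$ in the definition of $I_n^*$ has $\rho\le K(n^{-1/2}+\|\hat P_n-Q^{(k)}\|_2)$. Thus (3), (4) and Jensen's inequality prove the theorem.

Inequality (4) is trivial when $\beta=0$. So assume $k\ge2$ and that no link has $s=t$. Call a function $f$ on $\Delta$ *small* if it vanishes on $M\cap\Delta$ and $E_Pf^2\le K\rho$. Sums and bounded multiples of small functions are small. The set $\Delta$ is convex and its members have all entries at least $\eta^J$, so every denominator below is bounded away from zero.

*Step 1: the bound $K\rho^{1/2}$.* By Lemma 1, it is enough to find a linear $L$ such that $\theta-L$ is small. There are three cases.

Suppose $t\notin C$. Take $L=\sum_{b,a}(2a-1)\,p(b,a,X_y=1)/q_t(a|b)$. Then $\theta-L$ is a combination, with bounded coefficients, of
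$$f_{b,a}=p(b,a)/q_t(a|b)-p(b).$$
These forms are linear and vanish on $M$, so they are small.

Suppose $D=\emptyset$. Then $m_p(b,a)$ equals a constant $\bar m(b,a)$ on $M$. Since $p(b,a)(m_p-\bar m)$ is linear, $m_p-\bar m$ is small. Take $L=\sum_{b,a}(2a-1)\,p(b)\bar m(b,a)$.

Suppose $t\in C$ and $D\ne\emptyset$. Then $k\ge4$ and $t$ has no child in $D$. Let $S$ be the set of observed vertices with a directed path to $y$ that avoids $t$, including $y$. On $M\cap\Delta$,
$$\theta(p)=\sum_a(2a-1)\sum_{x_S}x_y\prod_{v\in S}r_v(x_v|x_{pa(v)})\Big|_{x_t=a}.$$
Lemma 2 applies to $A=S\cap C$, so $\theta$ agrees there with a linear $L$.

Given $p\in\Delta$, define $p^*\in M\cap\Delta$ by taking $r_v=p(x_v|x_{pa(v)})$ for $v\in C$. After clearing denominators, each difference $p(x_v|x_{<v})-p^*(x_v|x_{<v})$ is a polynomial of degree at most two that vanishes on $M$. So the entries of $p-p^*$ are small. Since $\theta-L$ is Lipschitz on $\Delta$ and vanishes at $p^*$, it is small too.

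*Step 2: the bound $K\rho$ when $t\notin C$ and there is no link.* We first find affine functions $\tilde m_p(b,a)$ of $p$ such that $m_p-\tilde m_p$ is small.

If $k\ge4$, Lemma 2 applies to $A=D$. On $M$, the function $m_p$ is a sum of products of the mechanisms of the ancestors of $y$ after $t$. It therefore equals a linear $\tilde m_p$ there. The difference is small because $p(b,a)(m_p-\tilde m_p)$ is quadratic.

If $k\le3$, then either $D=\emptyset$ or $C$ has no vertex $s\le t$. In the first case take $\tilde m_p=\bar m$. In the second, $p(b,a)=Q(b,a)$ on $M$, and we take $\tilde m_p=p(b,a,X_y=1)/Q(b,a)$. Then $m_p-\tilde m_p=m_p\,[1-p(b,a)/Q(b,a)]$, which is small.

Now use the augmented weighting formula of Robins, Rotnitzky and Zhao (1994):
$$F(p)=\sum_{b,a}(2a-1)\left[p(b)\tilde m_p(b,a)+\frac{p(b,a,X_y=1)-p(b,a)\tilde m_p(b,a)}{q_t(a|b)}\right].$$
This is a polynomial of degree at most two, and
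$$F(p)-\theta(p)=\sum_{b,a}(2a-1)\,f_{b,a}\,[m_p(b,a)-\tilde m_p(b,a)].$$
Each term is a product of two small functions. Hence $E_QF=\theta(Q)$, and $|E_PF-\theta(P)|\le K\rho$ by the Cauchy–Schwarz inequality. Lemma 1 now gives (4). □

**Preliminaries for the Lower Bounds.** Let $\Delta^\circ$ be the part of $\Delta$ where all the defining inequalities are strict, and put $M^\circ=M\cap\Delta^\circ$. Every finitely supported probability measure $\mu$ on $\Delta^\circ$ is the law of $p_U$ under some member of $\Omega^\eta$. We write $\mu^{(k)}$ and $\theta(\mu)$ accordingly.

Suppose that $U$ takes finitely many values under $Q$, with every $p_u\in\Delta^\circ$. Call $\mu$ *compatible* if $\mu^{(k)}=Q^{(k)}$, and let $N$ be the set of all atoms of compatible measures. By averaging, any finite subset of $N$ lies in the support of one compatible measure.

LEMMA 3. *(i) If $k=1$, then $N=\Delta^\circ$.*

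*(ii) If $k\le3$, then $N$ contains every point of $\Delta^\circ$ in the affine hull of $N$.*

*(iii) In the setting of Theorem 3, $M^\circ\subset N$ for almost every $Q$.*

**Proof.** Suppose $p\in\Delta^\circ$ and $p^{\otimes k}=\sum_i c_i\,p_i^{\otimes k}$ with all $p_i\in N$. Then $\sum_i c_i=1$. Start from a compatible measure charging every $p_i$, add mass $\epsilon$ at $p$, and subtract mass $\epsilon c_i$ at $p_i$. For small $\epsilon$ the result is compatible, so $p\in N$. Call this the span property.

(i) The mean $Q^{(1)}$ lies in the relatively open set $\Delta^\circ$. For any $p\in\Delta^\circ$ it can be written as $\epsilon p+(1-\epsilon)p'$ with $p'\in\Delta^\circ$.

(ii) Let $p_\lambda$ be a line with $p_{-1},p_1\in N$. Choose $\sigma>1$ with $p_{\pm\sigma}\in\Delta^\circ$. The uniform law on $\{-1,1\}$ has the same first three moments as the law with mass $1/(2\sigma^2)$ at each of $\pm\sigma$ and the rest at $0$. Exchanging a small multiple of the first for the second shows that five points of the line lie in $N$.

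The tensor $p_\lambda^{\otimes k}$ has degree at most three in $\lambda$. Interpolation and the span property therefore put in $N$ every point of the line that lies in $\Delta^\circ$. In particular $N$ is convex. Taking lines through a relative interior point of $N$ proves (ii).

(iii) Fix the $q_v$. The tensors $p^{\otimes k}$, $p\in M^\circ$, span a space of dimension $j\le2^{Jk}$. The hidden configurations $(i,\ldots,i)$, $1\le i\le j$, use disjoint parameters at the vertices of $C$. So the corresponding $p_u$ can be any $j$ points of $M^\circ$. Some $j\times j$ minor of their tensor powers is thus a nonzero polynomial in the parameters. Off its zero set, the span property gives $M^\circ\subset N$. Fubini's theorem completes the proof. □

**Proof of Theorem 1: Necessity.** Let $G$ be maximal in $B$. Suppose that $k=1$, or that $k\le3$ and $G$ lacks perfect recall. Take $\eta=1/4$, and choose $Q$ faithful to $G$ and satisfying Lemma 3(iii).

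We claim that $N\not\subset M$. If $k=1$, this follows from Lemma 3(i), since $M$ has empty interior.

Otherwise there are $s<v$ in $C$ and $w\in\{s\}\cup pa(s)$ with $w\notin pa(v)$. Put $\zeta=x_s$ if $w=s$, and $\zeta=x_s+x_w\pmod2$ if not. In (1), make the other mechanisms in $C$ fair coins, and replace $r_sr_v$ by $\tau(\zeta,x_v)$, where $\tau$ is a nearly uniform $2\times2$ probability table. The resulting mass function is linear in $\tau$. It lies in $M^\circ$ if $\tau$ is a product table. For other $\tau$ it lies outside $M$, because the conditional law of $X_v$ depends on $x_w$. Product tables near the uniform one affinely span all tables, so Lemma 3(ii) proves the claim.

Take a compatible $\mu$ with an atom outside $M$, and realize it on values of $U$ that $Q$ does not use. Let $P$ be the equal mixture of this distribution and $Q$. Then $P^{(k)}=Q^{(k)}$.

We have $P\notin\Omega(G)$, because the old values of $U$ determine the $q_v$ and some new value has $p_u\notin M$. Any other $G'\in B$ lacks an arrow of $G$, so $Q\notin\Omega(G')$ by faithfulness. Conditioning on the old values of $U$ then shows that $P\notin\Omega(G')$. Since $\Omega_0$ is closed, $d(P,\Omega_0)>0$. But no test can distinguish $P$ from $Q$. □

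LEMMA 4. *There are $\epsilon,\kappa>0$, depending only on $\alpha$, with the following property. Suppose $P_0,P_1\in\Omega^\eta$ satisfy $n\,\eta^{-Jk}\|P_0^{(k)}-P_1^{(k)}\|_1^2\le\epsilon$, where $P_0$, $P_1$ and $k$ may depend on $n$. Then every honest interval has $E_{P_0}|I_n|\ge\kappa\,|\theta(P_1)-\theta(P_0)|$ for large $n$.*

**Proof.** This is the usual two-point argument (Low 1997). Every entry of $P_0^{(k)}$ is at least $\eta^{Jk}$, so the chi-squared divergence between the laws of the two samples is at most $\exp(\epsilon)-1$. For small $\epsilon$, their total variation distance is at most $(1-2\alpha)/2$. The interval therefore contains both effects with $P_0$-probability at least $(1-2\alpha)/2-o(1)$. □

We apply the lemma only to finitely supported measures on $\Delta^\circ$. For each $n$, these can be approximated arbitrarily well by faithful members of $\Omega^\eta$. Coverage at faithful distributions is therefore enough.

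**Proof of Theorem 3.** Let $Q$ satisfy Lemma 3(iii). For $x$ with $x_{\le t}=(b,a)$, differentiation gives
$$\frac{\partial\theta}{\partial p(x)}=m_p(b,1)-m_p(b,0)+(2a-1)\frac{x_y-m_p(b,a)}{p(a|b)}.\tag{5}$$
A *direction* $h$ is the difference of two point masses, and $\partial_h$ denotes the derivative along it. Let $h_0$ move mass from $x_y=0$ to $x_y=1$, with the other coordinates fixed and $x_t=1$. By (5), $\partial_{h_0}\theta=1/p(X_t=1|b)$.

Moving one atom of $Q$ by $\delta h_0$ changes $\theta$ by order $\delta$ and changes $Q^{(k)}$ by $O(\delta)$. So Lemma 4 always gives the lower bound $n^{-1/2}$.

*Step 1: two perturbations.* Suppose $N$ contains a segment $p_e$, affine in a parameter $e$ that ranges over an interval in $(0,1)$. A divided difference of order $j$ is a signed measure on $j+1$ points. It annihilates polynomials of degree less than $j$, but it does not annihilate $1/e$.

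(A) Suppose $\theta(p_e)=c_0+c_1/e$ with $c_1\ne0$. Let $\nu$ be a divided difference of order $k+1$ on the segment, and let $\mu$ be a compatible measure charging its support. For small $\delta>0$, the measure $\mu+\delta\nu$ is compatible and has a different effect from $\mu$. By Lemma 4, $E_Q|I_n|$ is bounded away from zero.

(B) Suppose $\partial_h\theta(p_e)=c_0+c_1/e$ with $c_1\ne0$. Let $\nu$ have order $k$, and choose $\mu$ as before. Form $\mu_\delta$ by moving each point $p$ in the support of $\nu$ to $p+\delta\,[\nu(p)/\mu(p)]\,h$. Since $\partial_h(p^{\otimes k})$ has degree at most $k-1$ in $e$,
$$\mu_\delta^{(k)}-Q^{(k)}=O(\delta^2),\qquad\theta(\mu_\delta)-\theta(\mu)=\delta c_1\int e^{-1}d\nu+O(\delta^2).$$
Take $\delta$ to be a small multiple of $n^{-1/4}$. Lemma 4 gives the lower bound $n^{-1/4}$.

*Step 2: the segments.* In what follows, every mechanism not mentioned keeps its value under $Q$ at $U=(1,\ldots,1)$, and $e$ is near $1/2$.

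If $t\in C$, let $X_t=1$ with probability $e$ whatever the past. This is a segment in $M^\circ$ on which $\partial_{h_0}\theta=1/e$, so (B) applies.

Next let $(s,c)$ be a link if $k\ge2$, and let $(s,c)=(t,y)$ if $k=1$. Fix a small $\gamma>0$, and define $p_e$ by
$$p_e(X_s=1|x_{<s})=e,\qquad p_e(X_c=1|x_{<c})=\tfrac12+\gamma x_s/e.$$
The product of these two mechanisms is $e/2\pm\gamma$ when $x_s=1$, and $(1-e)/2$ when $x_s=0$. Hence $p_e$ is affine in $e$.

This segment lies in $N$. If $k\ge4$, it lies in $M^\circ$, because $G$ contains $s\to c$. If $k$ is 2 or 3, it lies in the affine hull of $M^\circ$, because product tables for $(X_s,X_c)$ affinely span all tables, and Lemma 3(ii) applies. If $k=1$, Lemma 3(i) applies.

Along the segment,
$$m_{p_e}(b,a)=\text{const}+\frac{\gamma x_s\Lambda(b,a)}{e},\qquad\Lambda(b,a)=\sum_{x_{>t}}x_y(2x_c-1)\prod_{v>t,\ v\ne c}r_v(x_v|x_{pa(v)}),$$
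where $x_{\le t}=(b,a)$. Each $\Lambda(b,a)$ is a polynomial in the parameters of $Q$. Fix a directed path from $c$ to $y$. If each vertex after $c$ on it copies its predecessor, then $\Lambda(b,a)=1$ for all $b$ and $a$.

If $s=t$, then $\theta(p_e)=\text{const}+(\gamma/e)\sum_bp(b)\Lambda(b,1)$. The sum is a polynomial in the parameters that equals one under copying. It is therefore nonzero for almost every $Q$, and (A) applies. This covers every case with $\beta=0$.

If $s<t$ and $t\notin C$, choose $b$ with $b_s=1$ and put $q=q_t(1|b)$. Let $h$ move mass from a point with $x_s=0$ to a point with $x_{\le t}=(b,1)$ and $x_y=0$. By (5),
$$\partial_h\theta(p_e)=\text{const}-\frac{\gamma}{qe}\,\big[(1-q)\Lambda(b,1)+q\Lambda(b,0)\big].$$
The bracket equals one under copying, so it is nonzero for almost every $Q$, and (B) applies. Together with the segment for $t\in C$, this covers every case with $\beta=1/4$. □

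**Proof of Theorem 4.** Within each set, evaluate $\theta$ at the empirical mass function of its $k$ units, putting $m(b,a)=0$ for empty cells. Given the values of $X_{\le t}$ in the set, the mean of $X_y$ in each nonempty cell is unbiased. The bias is thus at most $2^{t+1}(1-\eta^t)^k$. (Chernozhukov et al. obtain a similar exponential decay.) This is $O(n^{-1/2})$ if $A_2$ is large. Averaging over sets and applying Hoeffding's inequality gives the interval.

For the converse, Step 2 above supplies mechanisms $q_v$, a direction $h$, and a closed segment $p_e$ in $M^\circ$ with $\partial_h\theta(p_e)=c_0+c_1/e$ and $c_1\ne0$. None of these need depend on $k$. Let $e_0<\cdots<e_k$ be equally spaced across the parameter interval, whose length we call $l$.

Choose $Q\in\Omega^\eta(G)$ so that its $H$ hidden variables are uniform on $\{0,\ldots,k\}$ and $p_{(i,\ldots,i)}=p_{e_i}$. Obtain $P$ by adding $\delta\nu_ih$ to $p_{(i,\ldots,i)}$, where $\nu_i=(-1)^i\binom ki2^{-k}$. These weights annihilate polynomials of degree less than $k$, and
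$$\sum_i\frac{\nu_i}{e_i}=\frac{2^{-k}k!\,(l/k)^k}{\prod_ie_i}\ge(l/6)^k.$$
Taylor's theorem gives, with $K$ independent of $k$,
$$\|P^{(k)}-Q^{(k)}\|_1\le2k^2\delta^2,\qquad|\theta(P)-\theta(Q)|\ge(k+1)^{-H}\big[\,|c_1|(l/6)^k\delta-K\delta^2\big].$$
Take $\delta=n^{-0.3}$. Choose $A_1$ so small that $\eta^{-Jk}$ and $(6/l)^k$ are at most $n^{0.01}$. For large $n$, Lemma 4 applies and $|\theta(P)-\theta(Q)|\ge n^{-0.32}$, which proves the claim. □
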